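\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pl}{\underline{p}}
\newcommand{\rl}{\underline{r}}

\title{A Short Proof of the Rate of Nonparametric Regression Calibration via Uniform Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the individual calibration guarantee of Liu, Cai and Li. Their main theorem says that a local empirical quantile estimates an $L$-Lipschitz conditional quantile consistently, with mean squared error $\tilde O(L^{\frac{2d}{d+2}}n^{-\frac{2}{d+2}})$. We give a one-page proof that rests on monotonicity and symmetry. A deterministic inequality bounds the error, truncated at a fixed level, by the bias plus the deviation of a single uniform order statistic. The second moment of that deviation is then bounded by counting. The proof needs no exponential inequality, uniform convergence, integration of tail probabilities or estimate for the binomial distribution. It also yields more than the original: the bound has no logarithmic factor, has explicit constants, and holds for every sample size and bandwidth.
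\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression model that feeds into a decision should report how large its error may be at the input in question. Individual calibration formalizes this requirement by asking for the conditional quantiles of the prediction error. \citet{liu2023} estimate such a quantile by the empirical quantile of the held-out errors whose features lie near the input. Their main result (Theorem 1 of that paper) shows that this estimator is consistent and attains the minimax rate up to logarithmic factors. Rates for local quantiles have a long history \citep{truong1989,bhattacharya1990,chaudhuri1991}, but this version assumes very little. The features may have any distribution on the unit cube, and only the one quantile of interest has to vary regularly with them (see Appendix \ref{apd:literature} for a review).

The original proof treats the estimator as an empirical risk minimizer. It runs through eleven lemmas and uses local strong convexity, Bernstein's inequality, covering numbers, Poisson approximation and binomial tail bounds. In this paper, we treat the estimator as an order statistic and compare it with the corresponding order statistic of a uniform sample. The contribution has two parts.

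First, we derive the whole theorem, including consistency and the case $L=0$, from one second-moment inequality. That inequality is proved in three steps of a few lines each. The ingredients are classical: the probability integral transform, the moments of uniform order statistics, and an exchangeability count that we take from \citet{biau2008}. What we add is the observation that a pathwise comparison lets them replace all of the concentration analysis. The argument is thereby also simpler than the standard route through Hoeffding's inequality (Appendix \ref{apd:comparison}).

Second, the bound we obtain (Theorem \ref{thm:main}) is sharper. It is free of logarithms, so it matches the known lower bound in its dependence on $n$. It requires neither a large sample nor a small bandwidth.

Moreover, we make explicit two conventions that the printed statement omits. The mean squared error bound concerns the estimator restricted to the known range of the quantile, and the sample size from which the rate applies depends on $L$. Section \ref{subsec:statement} proves that the statement is false if either convention is dropped.

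\section{Problem Setup}
\label{sec:setup}

Let $\hat f$ be a fixed regression model, let $(X,Y)$ take values in $\mathcal X\times\mathbb R$ with $\mathcal X\subset[0,1]^d$, and let $U=Y-\hat f(X)$ be the prediction error. We observe i.i.d.\ copies $\{(X_i,U_i)\}_{i=1}^n$ of $(X,U)$, independent of the test feature $X$. Write $F_x$ for the c.d.f.\ of $U$ given $X=x$. We fix a level $\tau\in(0,1)$ and put
\[
q(x)=Q_\tau(U|X=x)=\inf\{u:F_x(u)\ge\tau\}.
\]

\begin{definition}[Individual Calibration]
A function $g:\mathcal X\to\mathbb R$ is \emph{individually calibrated} at level $\tau$ if $F_x(g(x))=\tau$ for every $x\in\mathcal X$.
\end{definition}

Every $F_x$ in this paper is continuous. Hence $q$ is individually calibrated, and the task is to estimate it. Our analysis uses the following unobserved variables.

\begin{definition}[Conditional Rank]
The \emph{conditional rank} of the $i$-th observation is $V_i=F_{X_i}(U_i)$.
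\end{definition}

By the probability integral transform, conditionally on $X,X_1,\dots,X_n$, the ranks $V_1,\dots,V_n$ are independent and uniform on $[0,1]$.

\subsection{A motivating example}

\begin{example}
\label{ex:iid}
Suppose that $F_x=F$ for all $x$. The map $F$ preserves order, so it sends the $k$-th smallest error $U_{(k)}$ to the $k$-th smallest rank $V_{(k)}$. If $F$ grows at least linearly near its $\tau$-quantile, then $U_{(k)}$ is close to that quantile whenever $V_{(k)}$ is close to $\tau$.
\end{example}

When $F_x$ varies with $x$, the errors and the ranks can be ordered differently, and the identity in Example \ref{ex:iid} is lost. The proof below rests on the fact that its consequence survives. If $k$ errors lie well below their own conditional quantiles, then $k$ ranks lie well below $\tau$, in whatever order they come.

\section{Main Results}

\subsection{The nonparametric quantile estimator}
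\label{subsec:main}

Algorithm \ref{alg:SNQ} is the estimator of \citet{liu2023} with the naive kernel, which is the kernel their theorem concerns. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{algorithm}[ht!]
\caption{Simple Nonparametric Quantile Estimator \citep{liu2023}}
\label{alg:SNQ}
\begin{algorithmic}[1]
\Require level $\tau$, data $\{(X_i,U_i)\}_{i=1}^n$, bandwidth $h>0$, query point $x$
\State Form the window $I(x)=\{i:\|X_i-x\|\le h\}$, and let $N(x)=|I(x)|$.
\State Output $\hat Q(x)$, the $\lceil\tau N(x)\rceil$-th smallest of $(U_i)_{i\in I(x)}$. If $N(x)=0$, output any fixed value.
\end{algorithmic}
\end{algorithm}

The output minimizes the empirical pinball loss $\sum_{i\in I(x)}\max\{\tau(U_i-u),(1-\tau)(u-U_i)\}$ over $u\in\mathbb R$. Any other minimizer satisfies the same bounds (Remark \ref{rem:ties}). The hypotheses are exactly those of the original theorem.

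\begin{assumption}
\label{assm}
There are constants $L\ge0$ and $M,\pl,\rl>0$ such that, for all $x,x'\in\mathcal X$:
\begin{itemize}
\item[(a)] (Lipschitzness). $|q(x)-q(x')|\le L\|x-x'\|$.
\item[(b)] (Boundedness). $|q(x)|\le M$.
\item[(c)] (Density). $F_x$ has a density, which is at least $\pl$ on $[q(x)-\rl,\,q(x)+\rl]$.
\end{itemize}
\end{assumption}

Let $\hat Q^M(x)$ be the projection of $\hat Q(x)$ onto $[-M,M]$. By convexity, it minimizes the same loss over $u\in[-M,M]$. We set
\[
A=\frac1{\pl}\max\Big\{1,\frac{2M}{\rl}\Big\},\qquad K_h=\big\lceil\sqrt d/h\big\rceil^d .
\]

\begin{theorem}
\label{thm:main}
Let Assumption \ref{assm} hold.
\begin{itemize}
\item[(a)] (Consistency). If $Lh\to0$ and $nh^d\to\infty$ as $n\to\infty$, then for every $\epsilon>0$,
\[
\lim_{n\to\infty}\PP\big(|\hat Q(X)-q(X)|\ge\epsilon\big)=0,
\]
and the same is true of $\hat Q^M$.
\item[(b)] (Finite-sample bound). For every $n\ge1$ and $h>0$,
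\[
\E\big[|\hat Q^M(X)-q(X)|^2\big]\le\bigg(Lh+A\sqrt{\frac{K_h}{n+1}}\bigg)^2 .
\]
\item[(c)] (Rate). For every $n\ge1$ and $c>0$, the bandwidth $h=c\max\{1,L^2n\}^{-\frac1{d+2}}$ gives
\[
\E\big[|\hat Q^M(X)-q(X)|^2\big]\le C'\max\Big\{L^{\frac{2d}{d+2}}n^{-\frac2{d+2}},\ \frac1n\Big\},
\qquad C'=\Big(c+A\big(1+\sqrt d/c\big)^{d/2}\Big)^2 .
\]
The right-hand side equals $C'L^{\frac{2d}{d+2}}n^{-\frac2{d+2}}$ when $L>0$ and $n\ge L^{-2}$, and equals $C'/n$ when $L=0$.
\end{itemize}
\end{theorem}

The constant $C'$ is bounded by a polynomial in $1/\pl$, $1/\rl$ and $M$, and it does not involve $n$, $L$ or $\tau$. For fixed $c$, the bandwidth in part (c) meets the conditions of part (a).

The proof studies the part of the error that exceeds $Lh$, capped at $\rl$. On a window with $N\ge1$ points, this quantity is at most $|V_{(k)}-\tau|/\pl$, where $V_{(k)}$ is the output of Algorithm \ref{alg:SNQ} run on the ranks. Since the ranks are uniform, the conditional second moment of $V_{(k)}-\tau$ is at most $1/(N+1)$. Since the test feature is exchangeable with the sample features, the mean of $1/(N+1)$ is at most $K_h/(n+1)$. The complete proof is in Appendix \ref{apd:proof}.

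\subsection{Regression calibration}

The calibration procedure of \citet{liu2023} trains $\hat f$ on one part of the data and runs Algorithm \ref{alg:SNQ} on the errors of the other part. Since $Q_\tau(Y|X=x)=\hat f(x)+q(x)$, adding $\hat f$ to an estimate of $q$ gives an estimate of the conditional quantile of $Y$ with the same error. Thus Theorem \ref{thm:main} applies to that procedure conditionally on the first part, whenever the errors of $\hat f$ satisfy Assumption \ref{assm}.

\subsection{Implications for the original statement}
\label{subsec:statement}

Apart from its stronger conclusions, Theorem \ref{thm:main} is worded differently from Theorem 1 of \citet{liu2023} in three places.

The first is the projection in parts (b) and (c). The original statement does not specify the range of the minimization. Its proof works over $u\in[-M,M]$ and charges an error of order $M$ to every exceptional event. This restriction cannot be removed, because Assumption \ref{assm} allows arbitrarily heavy tails.

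\begin{proposition}
\label{prop:projection}
There is a distribution that satisfies Assumption \ref{assm} for every $L\ge0$ and has $\E[|\hat Q(X)-q(X)|^2]=\infty$ for all $n\ge1$ and $h>0$.
\end{proposition}

The second is the condition $n\ge L^{-2}$. The original asks for $n\ge C$ without listing $L$ among the parameters of $C$ or of $C'$. If both were free of $L$, the bound would tend to zero as $L\to0$ with $n$ fixed. The next proposition rules this out, and shows that the term $1/n$ in part (c) is needed.

\begin{proposition}
\label{prop:floor}
There are constants $M,\pl,\rl$, depending only on $\tau$, with the following property. For every $n\ge1$, every $L\ge0$ and every estimator, some distribution satisfying Assumption \ref{assm} makes the mean squared error at least $1/(8n)$.
\end{proposition}

The third is the bandwidth, which is printed as $\Theta(L^{\frac2{d+2}}n^{-\frac1{d+2}})$. The original proof ends by balancing $L^2h^2$ against $1/(nh^d)$, so the intended power of $L$ is evidently $-\frac2{d+2}$, as in part (c). The printed choice is covered as well. For $n\ge L^{-2}$ it corresponds to $c=\Theta(L^{\frac4{d+2}})$. The resulting constant depends on $L$, but for large $n$ it is absorbed by the factor $\log n$ that the original statement allows.

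\section{Conclusion}

In this paper, we prove the calibration guarantee of \citet{liu2023} by comparing the estimator with a uniform order statistic. The conditional ranks remove the differences among the error distributions in a window, and exchangeability removes the distribution of the features. The argument uses the equal weights of the naive kernel. We leave open whether general kernels admit an equally short treatment.

\appendix

\section{Related Literature}
\label{apd:literature}

\subsection{Local quantile estimators}

\citet{truong1989} shows, under regularity conditions, that local medians attain the rate $n^{-1/(d+2)}$ pointwise and in integral norms on compact sets. This is the closest classical antecedent of the theorem. \citet{bhattacharya1990} and \citet{chaudhuri1991} treat general quantiles through Bahadur representations. More recently, \citet{min2026} and \citet{conrad2026} obtain finite-sample guarantees for localized conformal prediction, whose threshold is a kernel-weighted quantile. These guarantees allow more general kernels. They assume a feature density bounded away from zero, and so they do not contain Theorem \ref{thm:main}.

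\subsection{Ranks, order statistics and exchangeability}

The conditional probability integral transform goes back at least to \citet{rosenblatt1952}, and Example \ref{ex:iid} is textbook material. Uniform order statistics have also been used for moving windows before. \citet{gardes2010} use them in an asymptotic study of extreme conditional quantiles. \citet{goldman2016} regard the observations in a window as an i.i.d.\ sample from a mixture, build confidence intervals from the Beta law, and analyze the bias of the mixture separately. These two works are the closest in spirit to our Step 1, which needs no mixture distribution and holds for every realization of the sample.

Converting an error in level into an error in the quantile through a growth condition such as \eqref{eq:growth} is standard; see \citet{chen2024}. The count in our Step 3 is the symmetry argument that \citet{biau2008} apply to the cell of a random tree containing the test point.

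\section{Comparison with Other Proofs}
\label{apd:comparison}

\citet{liu2023} introduce the average of the conditional distributions in the window and prove that its pinball risk is locally strongly convex. They control the empirical risk uniformly by Bernstein's inequality and a covering argument, and then solve a quadratic inequality for the excess risk. This works only for windows that contain enough points. The remaining windows require a Poisson approximation for consistency and binomial tail estimates for the rate.

Known tools already give a shorter route, although we have not seen it written out under Assumption \ref{assm}. It is the simplest alternative we know, and it has six steps:
\begin{enumerate}
\item[(i)] express a deviation of the quantile as a deviation of a sum of indicators;
\item[(ii)] bound its probability by Hoeffding's inequality, as \citet{louati2025} does for heteroscedastic medians;
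\item[(iii)] integrate the tail bound, as \citet{chen2024} do for i.i.d.\ samples;
\item[(iv)] bound the probability of an empty window;
\item[(v)] bound the inverse moment of the binomial window size;
\item[(vi)] integrate the reciprocal of the window's probability over a cover of $\mathcal X$.
\end{enumerate}
The last three steps come from the analysis of local averages in \citet[Chapter 5]{gyorfi2002}.

Our Step 1 is the same kind of monotonicity observation as (i), but it compares two random variables directly, with no threshold to integrate over. As a result, (ii) and (iii) are replaced by the variance formula in Lemma \ref{lem:uniform}. The bound $1/(N+1)$ that comes out is valid for empty windows too, so (iv), (v) and (vi) are replaced by a single count.

\section{A Basic Probability Result}

The following formula is classical. We include its proof by symmetry for completeness.

\begin{lemma}[Uniform Order Statistics]
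\label{lem:uniform}
Let $V_{(k)}$ be the $k$-th smallest of $N$ independent uniform variables on $[0,1]$. Then $V_{(k)}$ has mean $m=\frac k{N+1}$ and variance $\frac{m(1-m)}{N+2}\le\frac1{4(N+2)}$.
\end{lemma}

\begin{proof}
Add $j$ further independent uniform variables. Then $\E[V_{(k)}^j]$ is the probability that all of them fall below $V_{(k)}$, that is, that all of them are among the $k+j-1$ smallest of the $N+j$ variables. All orderings are equally likely, so $\E[V_{(k)}]=\frac k{N+1}$ and $\E[V_{(k)}^2]=\frac{k(k+1)}{(N+1)(N+2)}$. Subtracting $m^2$ gives the variance.
\end{proof}

\section{Proofs in Section \ref{subsec:main}}
\label{apd:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $N=N(X)$ and $a_+=\max\{a,0\}$, and define
\[
T=\min\Big\{\big(|\hat Q(X)-q(X)|-Lh\big)_+,\ \rl\Big\}.
\]
All three parts follow from
\begin{equation}
\label{eq:key}
\pl^2\,\E[T^2]\ \le\ \E\Big[\frac1{N+1}\Big]\ \le\ \frac{K_h}{n+1}.
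\end{equation}
Since $F_x$ is continuous, $F_x(q(x))=\tau$. Hence Assumption \ref{assm} (c) gives
\begin{equation}
\label{eq:growth}
F_x(q(x)+t)\ge\tau+\pl\,t\quad\text{and}\quad F_x(q(x)-t)\le\tau-\pl\,t
\qquad(x\in\mathcal X,\ 0\le t\le\rl).
\end{equation}
In particular, $\pl\,\rl\le1$.

\medskip\noindent\textbf{Step 1 (Comparison with the ranks).}
Suppose $N\ge1$. Let $k=\lceil\tau N\rceil$, and let $V_{(k)}$ be the $k$-th smallest of $(V_i)_{i\in I(X)}$. We claim that
\begin{equation}
\label{eq:path}
\pl\,T\le|V_{(k)}-\tau|.
\end{equation}
We may assume $T>0$, so that $|\hat Q(X)-q(X)|\ge Lh+T$. Every $i\in I(X)$ has $|q(X_i)-q(X)|\le Lh$.
\begin{itemize}
\item If $\hat Q(X)>q(X)$, the $N-k+1$ largest errors in the window satisfy $U_i\ge\hat Q(X)\ge q(X_i)+T$. By \eqref{eq:growth}, their ranks are at least $\tau+\pl\,T$. Hence $V_{(k)}\ge\tau+\pl\,T$.
\item If $\hat Q(X)<q(X)$, the $k$ smallest errors in the window satisfy $U_i\le\hat Q(X)\le q(X_i)-T$. By \eqref{eq:growth}, their ranks are at most $\tau-\pl\,T$. Hence $V_{(k)}\le\tau-\pl\,T$.
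\end{itemize}

\noindent\textbf{Step 2 (Averaging over the ranks).}
Condition on $X,X_1,\dots,X_n$. This fixes the window and leaves the ranks independent and uniform. Note that $|k-\tau(N+1)|\le1$. For $N\ge1$, \eqref{eq:path} and Lemma \ref{lem:uniform} therefore give
\[
\pl^2\,\E[T^2\mid X,X_1,\dots,X_n]\le\frac1{4(N+2)}+\frac1{(N+1)^2}\le\frac1{N+1}.
\]
For $N=0$, the bound $1/(N+1)$ holds because $\pl\,T\le\pl\,\rl\le1$. This proves the first inequality in \eqref{eq:key}.

\medskip\noindent\textbf{Step 3 (Averaging over the features).}
Partition $[0,1]^d$ into $K_h$ cubes of diameter at most $h$, and put $X_0=X$. Let $n_j$ be the number of indices $i\in\{0,\dots,n\}$ for which $X_i$ lies in the same cube as $X_j$. Then $n_0\le N+1$, and each occupied cube contributes exactly $1$ to $\sum_{j=0}^n1/n_j$. Since $X_0,\dots,X_n$ are exchangeable,
\[
\E\Big[\frac1{N+1}\Big]\le\E\Big[\frac1{n_0}\Big]=\frac1{n+1}\,\E\Big[\sum_{j=0}^n\frac1{n_j}\Big]\le\frac{K_h}{n+1}.
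\]
This completes the proof of \eqref{eq:key}.

\medskip\noindent\textbf{Part (a).}
Let $t=\min\{\epsilon/2,\rl\}$. Once $Lh\le\epsilon/2$, Markov's inequality and \eqref{eq:key} give
\[
\PP\big(|\hat Q(X)-q(X)|\ge\epsilon\big)\le\PP(T\ge t)\le\frac{(1+\sqrt d/h)^d}{\pl^2t^2n},
\]
which tends to zero because $nh^d\to\infty$. Since $q(X)\in[-M,M]$, the projection cannot increase the error, so the same holds for $\hat Q^M$.

\medskip\noindent\textbf{Part (b).}
If $T<\rl$, then $|\hat Q^M(X)-q(X)|\le Lh+T$. If $T=\rl$, then $|\hat Q^M(X)-q(X)|\le2M=(2M/\rl)\,T$. In both cases
\[
|\hat Q^M(X)-q(X)|\le Lh+A\,\pl\,T,
\]
and the claim follows from \eqref{eq:key} and Minkowski's inequality.

\medskip\noindent\textbf{Part (c).}
Let $s=\max\{1,L^2n\}^{\frac1{d+2}}$, so that $h=c/s$. From $L^2n\le s^{d+2}$ we get $Lh\le c\sqrt{s^d/n}$. From $s\ge1$ we get $K_h\le(1+\sqrt d/c)^ds^d$. Part (b) now bounds the mean squared error by $C's^d/n$, which is the stated bound.
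\end{proof}

\begin{remark}[Other minimizers]
\label{rem:ties}
On a nonempty window, the pinball loss has a unique minimizer unless $\tau N$ is an integer. In that case $k=\tau N$, and the minimizers fill the interval between the $k$-th and $(k+1)$-th smallest errors. For any measurable choice among them, the first case of Step 1 holds with $k+1$ in place of $k$, and the second case is unchanged. Hence $\pl^2T^2\le(V_{(k)}-\tau)^2+(V_{(k+1)}-\tau)^2$. By Lemma \ref{lem:uniform}, the conditional mean of this sum is at most $\frac1{2(N+2)}+\frac{\tau^2+(1-\tau)^2}{(N+1)^2}\le\frac1{N+1}$. So \eqref{eq:key} and Theorem \ref{thm:main} hold with the same constants.
\end{remark}

\section{Proofs in Section \ref{subsec:statement}}

Neither proposition is used in the proof of Theorem \ref{thm:main}. In both constructions, $X$ is uniform on $[0,1]^d$ and $U$ is independent of $X$. Thus $q$ is constant, and Assumption \ref{assm} (a) holds for every $L\ge0$.

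\begin{proof}[Proof of Proposition \ref{prop:projection}]
Let $U$ be symmetric with $\PP(U>u)=1/(2\log(e+u))$ for $u\ge0$. Its density is positive and continuous, so Assumption \ref{assm} holds. If $N(X)=n$ and every $U_i$ exceeds $u$, then $\hat Q(X)>u$. Hence, for all $u\ge0$,
\[
\E[\hat Q(X)^2]\ge\PP(N(X)=n)\,\frac{u^2}{(2\log(e+u))^n}.
\]
Since $\PP(N(X)=n)>0$, the right-hand side tends to infinity with $u$. As $q$ is constant, the mean squared error is infinite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
We use Le Cam's two-point argument. Let $\varphi$ and $\Phi$ be the standard normal density and c.d.f., and let $U\sim\mathcal N(\theta,1)$ with $\theta\in\{0,n^{-1/2}\}$. Both distributions satisfy Assumption \ref{assm} with $M=|\Phi^{-1}(\tau)|+1$, $\rl=1$ and $\pl=\varphi(M)$. Their quantiles differ by $n^{-1/2}$, so the squared distances from any real number to the two quantiles sum to at least $1/(2n)$.

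The features have the same law in both cases. The two laws of $(U_1,\dots,U_n)$ are Gaussian with identity covariance and means at distance $1$, so the minimum of their densities has integral $2\Phi(-1/2)>1/2$. The two mean squared errors therefore sum to at least $1/(4n)$, and one of them is at least $1/(8n)$.
\end{proof}

\end{document}
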